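# A short proof that state space models express $n$-gram languages

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) predict the next word by applying a nonlinear readout to a linear recurrence. Nandakumar, Qu, Mi and Liu showed that they can approximate any $n$-gram language model, with one hidden neuron per rule and any embedding dimension. In this paper, we give a short proof of this theorem with explicit weights. Every neuron stores the input as a number in a large base, whose integer part records the last $n-1$ words, and the readout joins the desired logits by straight lines. The verification needs only a telescoping sum and a geometric series. Our state transition matrix is a multiple of the identity, and the proof also covers languages for which no nilpotent transition matrix of the required size can succeed.

## 1 Introduction

Next-word prediction was long carried out with $n$-gram models, which look up the most recent words in a table of rules. Recurrent neural networks (RNNs) and state space models instead compress the input into a hidden state. A basic question in comparing the two approaches is how such a state can carry a table of rules, and how many neurons it needs.

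Theorem 4.1 of Nandakumar et al. (2025) says that one neuron per rule is enough. Their proof, the only earlier one that we know, uses a nilpotent transition matrix to erase old words. It shows that generic weights subject to this constraint separate the contexts in every coordinate. It then finds biases by an induction on determinants, and obtains the output weights from a linear system.

In this paper we prove the same theorem without any of these steps. Old words need not be erased, since it is enough to move them past the radix point of a number written in a large base (Figure 1).

| input sequence | value of every hidden neuron | output logits |
|---|---|---|
| go back to | $321$ | $g(321)$ |
| must go back to | $321.4$ | $g(321.4)$ |
| they must go back to | $321.45$ | $g(321.45)$ |

*Figure 1: The construction for $n=4$, with go $=1$, back $=2$, to $=3$, must $=4$ and they $=5$. Numerals are in base $\beta$. As $\beta$ grows, the fractional parts tend to zero while the slopes of the readout $g$ stay bounded.*

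Our contributions are the following.

- We give a self-contained proof of the full theorem, in which every weight has a formula. The key observation is that contexts are coded by distinct integers, so the readout has a Lipschitz bound that does not depend on the base.
- We show that the transition matrix can be scalar. This also settles a case that the original construction misses, which can arise when there are fewer than $n-1$ rules.
- We adapt the argument to prescribed embeddings and to ReLU RNNs.

Section 2 describes related work, and Section 3 fixes the definitions. Section 4 states the theorem and constructs the model, and Section 5 discusses limitations. The complete proof consists of the construction in Section 4.2 and the three short verifications in Appendix A. Appendix B proves supplementary results, on which the theorem does not depend.

## 2 Related work

**Neural networks and $n$-gram models.** Our theorem and its setting come from Nandakumar et al. (2025), as does the preliminary step of replacing probabilities by logits. Svete & Cotterell (2024) represent $n$-gram models with transformers. One of their constructions stores the context in decimal digits, which further layers then extract. Our readout acts directly on the stored number and extracts no digits.

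**Memorization and interpolation.** Zhang et al. (2017, Theorem 1) fit $K$ data points with $K$ ReLU units by projecting them onto a line and placing thresholds in order. Our readout is this standard construction, with its coefficients written as differences of slopes. Akman et al. (2026) use a Lipschitz ReLU interpolant of log-probabilities at separated codes in a construction for transformers. In our work, the Lipschitz bound takes the place of a finite context window.

**On the expressiveness of RNNs and SSMs.** Storing a string in the digits of one neuron is a classical idea, used for stacks by Siegelmann & Sontag (1995) and for prediction from suffixes by Tiňo & Dorffner (2001). Closest in spirit is the result of Hammer & Tiňo (2003) that contractive recurrent networks can simulate definite memory machines, whose output depends on a bounded suffix. For SSMs, Sarrof et al. (2024) use a fixed decay to recover the preceding symbol, and Orvieto et al. (2024) prove universality by following a linear encoding with a nonlinear readout. Thus neither of our two ingredients is new. Our contribution is to combine them so that $K$ neurons handle $K$ contexts together with every history that can precede them.

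## 3 Preliminaries on language modelling

In this section we recall the setting of Nandakumar et al. (2025).

### 3.1 $n$-gram language models

**Definition 3.1.** Let $\mathcal W$ be a vocabulary of $d$ words, and let $\mathcal W^*=\mathcal W\cup\{\emptyset\}$, where $\emptyset$ is an unknown token. A *language* $\mathcal L$ is a finite set of sentences over $\mathcal W^*$. A *valid starting sequence* is a sequence in $\mathcal W^k$ that is a prefix of a sentence. A *language model* sends sequences of words to probability vectors in $\mathbb R^{d+1}$.

**Definition 3.2.** Let $\mathcal P$ be the set of blocks of $n-1$ consecutive words occurring in $\mathcal L$, which we call *contexts*. An *$n$-gram language model* $f^*_{ng}$ is specified by a probability vector $f_{ng}(p)\in\mathbb R^{d+1}$ for each $p\in\mathcal P$. It outputs $f_{ng}(p)$ on every sequence ending in $p$, and predicts $\emptyset$ on all other sequences.

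**Definition 3.3.** A language model $f$ and $f^*_{ng}$ are *$\epsilon$-equivalent when restricted to $\mathcal L$* if $\|f(\underline w)-f^*_{ng}(\underline w)\|_1<\epsilon$ for every valid starting sequence $\underline w$ of length at least $n-1$.

Every such sequence ends in a context, by the definition of $\mathcal P$.

### 3.2 State space language models

**Definition 3.4.** A *state space language model* $f^*_{\mathcal S}$ with $K$ hidden neurons and embedding dimension $e$ consists of an injective embedding $E:\mathcal W^*\to\mathbb R^e$, matrices $A\in\mathbb R^{K\times K}$, $B\in\mathbb R^{K\times e}$, $C\in\mathbb R^{(d+1)\times K}$, and a bias $b\in\mathbb R^K$. On input $\underline w=(w_1,\dots,w_k)$ it computes
$$h_0=0,\qquad h_t=Ah_{t-1}+BE(w_t),\qquad y_t=C\sigma(h_t+b),$$
and outputs $f^*_{\mathcal S}(\underline w)=\operatorname{softmax}(y_k)$. Here $\sigma(x)=\max(x,0)$ acts on each coordinate.

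We write $\mathbf 1\in\mathbb R^K$ for the all-ones vector, and $x^{(1)}$ for the first coordinate of a vector $x$.

## 4 Main results

In this section we state the theorem, write down the model, and reduce its correctness to two propositions.

### 4.1 Statement: overview

**Theorem 4.1.** *Let $f^*_{ng}$ be an $n$-gram language model for a language $\mathcal L$, with set of contexts $\mathcal P$. For every $\epsilon>0$ and every integer $e\ge1$, there is a state space language model $f^*_{\mathcal S}$ such that:*

- *$f^*_{\mathcal S}$ and $f^*_{ng}$ are $\epsilon$-equivalent when restricted to $\mathcal L$;*
- *it has a single hidden layer, with $|\mathcal P|$ neurons;*
- *its embedding dimension is $e$.*

*Moreover, $A$ can be taken to be a multiple of the identity, with error less than $\epsilon$ on every sequence that ends in a context, whatever its length.*

Without its last sentence, this is Theorem 4.1 of Nandakumar et al. (2025).

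### 4.2 Proof: construction of the model

Put $m=n-1$ and $K=|\mathcal P|$. We assume $K\ge1$, since otherwise there is nothing to prove.

**Logits.** For each $p\in\mathcal P$, fix $\ell_p\in\mathbb R^{d+1}$ with
$$\|\operatorname{softmax}(\ell_p)-f_{ng}(p)\|_1<\epsilon. \tag{1}$$
The coordinatewise logarithm of a strictly positive probability vector close to $f_{ng}(p)$ will do. Let $M=\max_p\|\ell_p\|_\infty$.

**Digits.** Identify $\mathcal W^*$ with $\{0,1,\dots,d\}$, and put $E(w)=(w,0,\dots,0)\in\mathbb R^e$. Let $\beta\ge d+2$ be an integer, to be chosen last. We read a sequence backwards as a numeral in base $\beta$, with $m$ digits before the radix point:
$$z(w_1,\dots,w_k)=\sum_{j=0}^{k-1}w_{k-j}\,\beta^{\,m-1-j}. \tag{2}$$
Contexts have exactly $m$ digits, so their values are distinct nonnegative integers. List the contexts as $p_1,\dots,p_K$ so that the values $a_i=z(p_i)$ increase, and write $\ell_i=\ell_{p_i}$.

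**Weights.** Put $a_0=-1$ and $\ell_0=s_0=0$, and define the slopes
$$s_i=\frac{\ell_i-\ell_{i-1}}{a_i-a_{i-1}}\qquad(1\le i\le K).$$
The model is
$$A=\beta^{-1}I,\qquad Bx=\beta^{m-1}x^{(1)}\mathbf 1,\qquad b=-(a_0,\dots,a_{K-1}),\qquad C=[\,s_1-s_0\mid\cdots\mid s_K-s_{K-1}\,].$$

Propositions 4.2 and 4.3 below show that, on any input ending in $p$, its logits are within $2Md/(\beta-1)$ of $\ell_p$. Theorem 4.1 follows by taking $\beta$ large (Appendix A.3).

### 4.3 Proofs: on memorizing the rules

When all neurons hold the same number, the readout traces the polygonal line through the points $(a_i,\ell_i)$. Its slopes are bounded because distinct integers differ by at least one (Appendix A.1).

**Proposition 4.2.** *The function $g(x)=C\sigma(x\mathbf 1+b)$ satisfies $g(z(p))=\ell_p$ for all $p\in\mathcal P$, and $\|g(x)-g(x')\|_\infty\le2M|x-x'|$ for all $x,x'\in\mathbb R$.*

### 4.4 Proofs: on the context window

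Each update shifts the stored digits one place to the right and inserts the new word at the front. Words outside the context therefore affect only the fractional part (Appendix A.2).

**Proposition 4.3.** *On input $\underline w=(w_1,\dots,w_k)$, we have $h_k=z(\underline w)\mathbf 1$. If $\underline w$ ends in the context $p$, then $0\le z(\underline w)-z(p)\le d/(\beta-1)$.*

The original construction removes these older words entirely by taking $A$ nilpotent. With $|\mathcal P|$ neurons, that approach does not always work.

**Example.** Let $n=6$ and $\mathcal L=\{\mathtt{accca},\mathtt{bcccb}\}$ with each run of $\mathtt c$'s lengthened to four, that is, $\mathcal L=\{\mathtt{ac}^4\mathtt a,\ \mathtt{bc}^4\mathtt b\}$. Then $\mathcal P=\{\mathtt{ac}^4,\mathtt{bc}^4,\mathtt c^4\mathtt a,\mathtt c^4\mathtt b\}$. Let $f_{ng}$ predict $\mathtt a$ after $\mathtt{ac}^4$ and $\mathtt b$ after $\mathtt{bc}^4$, each with probability one. A nilpotent $4\times4$ matrix satisfies $A^4=0$, so a model using it gives the same output on these two inputs. The targets are at distance $2$, so one of the errors is at least $1$.

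Hence the nilpotency clause in Proposition 4.5 of Nandakumar et al. (2025) needs an additional hypothesis. Their main theorem remains true, since our proof assumes no relation between $K$ and $m$.

### 4.5 Extensions to prescribed embeddings and recurrent neural networks

The same argument gives two further statements, proved in Appendix B. An extension to RNNs was outlined by Nandakumar et al. (2025).

**Proposition 4.4.** *Theorem 4.1 holds with any injective embedding $E:\mathcal W^*\to\mathbb R^e$ prescribed in advance.*

**Proposition 4.5.** *For $n\ge2$, the three listed conclusions of Theorem 4.1 also hold for a ReLU RNN, with $h_0=0$, update $h_t=\sigma(A'h_{t-1}+BE(w_t)+b')$ and logits $Ch_t$.*

## 5 Discussion: limitations and further directions

**Precision.** Like the original theorem, ours is stated in real arithmetic. The fractional digits play no useful role, however. For $m\ge1$, suppose that the state is rounded down to an integer after every update. Since $\lfloor\lfloor x\rfloor/\beta\rfloor=\lfloor x/\beta\rfloor$, each neuron then holds exactly $z(p)$ after an input ending in $p$, and the logits are exactly $\ell_p$. So $\lceil m\log_2\beta\rceil$ bits of state suffice for inputs of any length.

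**Size of the weights.** The input weights and biases can be exponentially large in $n$, and we make no claim that gradient descent finds them. It would be interesting to know how small the weights can be made while keeping $|\mathcal P|$ neurons.

## 6 Conclusion

We have shown that a scalar recurrence and linear interpolation suffice to express any $n$-gram model, with one neuron per rule. In a large base, different contexts stay at least one unit apart, while all histories with the same context lie arbitrarily close together.

## Appendix A

### A.1 On memorizing the rules

*Proof of Proposition 4.2.* By the definitions of $C$ and $b$,
$$g(x)=\sum_{i=1}^K(s_i-s_{i-1})\,\sigma(x-a_{i-1}).$$
This function is continuous and vanishes for $x\le a_0$. Its slope telescopes to $s_i$ on $[a_{i-1},a_i]$, and remains $s_K$ beyond $a_K$. Hence $g(a_i)-g(a_{i-1})=\ell_i-\ell_{i-1}$, which gives $g(a_i)=\ell_i$. Since $a_i-a_{i-1}\ge1$, every slope satisfies $\|s_i\|_\infty\le2M$. $\blacksquare$

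### A.2 On the context window

*Proof of Proposition 4.3.* By (2), the numbers $z_t=z(w_1,\dots,w_t)$ satisfy $z_0=0$ and $z_t=\beta^{-1}z_{t-1}+\beta^{m-1}w_t$. This is the recurrence for each coordinate of $h_t$. If $\underline w$ ends in $p$, the terms of (2) with $j<m$ sum to $z(p)$. The others are nonnegative, with sum at most $d(\beta^{-1}+\beta^{-2}+\cdots)=d/(\beta-1)$. $\blacksquare$

### A.3 Proof of the main result

*Proof of Theorem 4.1.* On any input $\underline w$ ending in a context $p$, the two propositions give
$$\|y_k-\ell_p\|_\infty=\|g(z(\underline w))-g(z(p))\|_\infty\le\frac{2Md}{\beta-1}.$$
The vectors $\ell_p$ and the constant $M$ were fixed before $\beta$. Softmax is continuous, and (1) is a finite set of strict inequalities. Therefore a single sufficiently large $\beta$ gives $\|\operatorname{softmax}(y_k)-f_{ng}(p)\|_1<\epsilon$ for all such inputs. The model has $|\mathcal P|$ neurons, embedding dimension $e$, and $A=\beta^{-1}I$. $\blacksquare$

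## Appendix B

*Proof of Proposition 4.4.* Choose $u\in\mathbb R^e$ outside the finitely many hyperplanes orthogonal to the differences $E(w)-E(w')$ with $w\ne w'$. Rescale $u$ so that the numbers $u^\top E(w)$ differ pairwise by at least $2$, and let $D$ be their largest absolute value. Use these numbers as the digits in (2), put $B=\beta^{m-1}\mathbf 1u^\top$, and take $\beta\ge2D+2$.

If $\beta^r$ is the highest place at which two contexts $p\ne q$ differ, then $r\ge0$ and
$$|z(p)-z(q)|\ge\beta^r\Big(2-\frac{2D}{\beta-1}\Big)\ge1.$$
With $a_0=a_1-1$, Appendix A.1 applies unchanged. Appendix A.2 now gives $|z(\underline w)-z(p)|\le D/(\beta-1)$, and we conclude as in Appendix A.3. $\blacksquare$

*Proof of Proposition 4.5.* Keep $E$, $B$, $C$ and $b$ from Section 4.2, and put $A'h=\beta^{-1}h^{(1)}\mathbf 1$ and $b'=b-\beta^{-1}\mathbf 1$. The numbers $z'_t=z_t-\beta^{-t}$ are at least $-1$, and satisfy the same recurrence as $z_t$.

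We claim that $h_t=\sigma(z'_t\mathbf 1+b)$. For $t=0$ both sides vanish, since $z'_0=-1$ and every $a_i\ge-1$. If the claim holds at time $t-1$, then $h_{t-1}^{(1)}=z'_{t-1}+1$, so
$$A'h_{t-1}+BE(w_t)+b'=(\beta^{-1}z'_{t-1}+\beta^{m-1}w_t)\mathbf 1+b=z'_t\mathbf 1+b.$$
This proves the claim, so the logits are $g(z'_k)$. An input ending in a context $p$ has length $k\ge1$, and hence $|z'_k-z(p)|\le(d+1)/(\beta-1)$. We conclude as in Appendix A.3. $\blacksquare$
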